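\documentclass[a4paper]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Phase coexistence in a band-limited neural field]{Noise-induced phase coexistence in a band-limited Amari neural field on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Gibbs measure of the one-dimensional stochastic Amari equation on long intervals. The connectivity kernel $J$ is also the covariance of the noise, and the gain is $f(s)=-as\,e^{-s^2/2}$, so the noiseless field has a single stable state. For $J(x)=\sin(\pi x)/(\pi x)$ and large $a$, we prove that there is a first-order phase transition at a noise level $\eps^2\sim4a/\log a$. At this level the equation on the line has two distinct stationary, time-reversible states. If instead $\int|x|J(x)^2dx<\infty$, the free energy is continuously differentiable in $a$ at every noise level. The sinc kernel misses this condition only by a logarithm.
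\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the stochastic Amari equation
\begin{equation}\label{amari}
dU_t=\Big[-\alpha U_t+\int_{\mathcal B}J(\cdot-y)f(U_t(y))\,dy\Big]dt+\eps\,dW^J_t
\end{equation}
on an interval $\mathcal B\subset\R$. Here $U$ is the neural activity, $J$ the connectivity kernel, $f$ the gain and $\alpha>0$ the decay rate \cite{Am}. The Wiener process $W^J$ has spatial covariance $J$.

Kuehn and T\"olle \cite{KT} showed that, for nonnegative definite $J$, the drift is a gradient in a nonlocal Hilbert space. On a bounded domain this gives an explicit invariant Gibbs measure, which depends smoothly on the parameters. We ask what becomes of this measure as the interval grows. Can a one-dimensional neural field have two phases in the presence of noise? Can the noise create them, when the deterministic field has only one stable state?

For neural fields on unbounded domains, Otsetova and T\"olle \cite{OT} proved uniqueness of the invariant measure when the decay dominates the coupling. The classical one-dimensional phase transitions come from a long-range attraction in the energy \cite{Dy,FS,Jo}. Bignamini, De Vecchi and Villanueva Mariz \cite{BDV} recently obtained several invariant measures for stochastic equations on the line with a double-well potential, by comparison with a long-range Ising model. First-order transitions are also known for the wetting of a massless Gaussian chain \cite{CD}. In dimension at least two, they are known for reflection positive models with a narrow well or with two competing stiffnesses \cite{vES,BK}.

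We show that the answer to both questions is yes for the sinc kernel, which is one of the examples in \cite[Section 4]{KT}. We use a specific gain of large amplitude, derived from a Gaussian bump. For the same gain, there is no first-order transition in the amplitude if $\int|x|J^2<\infty$. To our knowledge, this is the first proof of phase coexistence for a stationary Gaussian process on the line that has bounded spectral density and is weighted by a local single-well potential.

The mechanism is the jump of the spectral density at the edge of the band. Suppose that the restoring force of the Gaussian field is multiplied by $\varrho$ on an interval of length $\ell$. By \cite{BW}, the partition function acquires, besides an exponential term, the factor $\ell^{-(\log\varrho)^2/4\pi^2}$. Thus fluctuations make the two ends of a stiff region attract logarithmically, as in Anderson and Yuval's treatment of the Kondo problem \cite{AY}.

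In our model this attraction is a many-body interaction. No symmetry exchanges the phases, and we have no reflection positivity. We expand in pinned sites, as is customary for interfaces \cite{BV}, and compare the cost of cutting a configuration with the gain from gluing the pieces in a different order. Rearrangement arguments in one dimension appear in Johansson's work \cite{Jo}. Our reflections are modelled on chessboard estimates \cite{FILS}, and the induction over scales is in the spirit of Fr\"ohlich and Spencer \cite{FS}.

\subsection*{Structure of the paper}
Section \ref{s:model} gives the assumptions, the results and the expansion in pins. Section \ref{s:det} proves the cutting and gluing estimates, and Section \ref{s:pt} derives the transition from them. Section \ref{s:ex} treats kernels with faster decay, and Section \ref{s:disc} discusses what remains open. The appendix recalls a determinant formula.

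\section{The stochastic Amari model and its Gibbs measure}\label{s:model}

The following assumptions hold throughout.

\begin{assumption}
$J:\R\to\R$ is continuous, even and nonnegative definite, and $\E\,W^J_t(x)W^J_s(y)=\min(t,s)J(x-y)$.
\end{assumption}

If $K$ is the integral operator with kernel $J(x-y)$, then $W^J$ is $K^{1/2}$ times a cylindrical Wiener process. This is the noise that makes the gradient flow reversible. (In \cite{KT} the reversible case is written $B=K$; it is the covariance $BB^*$ that has to equal $K$.)

\begin{assumption}
$\alpha=1$, and $f(s)=-as\,e^{-s^2/2}$ with $a>0$.
\end{assumption}

Since $sf(s)\le0$, the noiseless flow satisfies $\frac d{dt}\|U\|_{-1}^2\le-2\|U\|_{-1}^2$ in the nonlocal norm $\|U\|_{-1}=\|K^{-1/2}U\|_{L^2}$ of \cite{KT}. So zero attracts the whole nonlocal space, at a rate independent of $\mathcal B$.

For $\eps>0$ put
\[
\kappa=\eps^2/2,\qquad z=a/\kappa,\qquad u=U/\sqrt\kappa,\qquad\varphi(s)=e^{-\kappa s^2/2}.
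\]
For $\mathcal B=[0,L]$, equation \eqref{amari} becomes
\begin{equation}\label{scaled}
du=\big[-u+J*\big(1_{[0,L]}\,z\varphi'(u)\big)\big]dt+\sqrt2\,dW^J,
\end{equation}
which makes sense for all $x\in\R$. Let $\gamma_J$ be the law of the centred stationary Gaussian process with covariance $J$. Then \eqref{scaled} is reversible with respect to the Gibbs measure
\[
\Pb_L(du)=Z_L^{-1}\exp\Big(z\int_0^L\varphi(u(x))\,dx\Big)\gamma_J(du),
\]
see \cite[Section 3]{KT} and \cite{Za}. We show below that the \emph{pressure} $p(z)=\lim_{L\to\infty}L^{-1}\log Z_L$ exists. It is convex, and wherever it is differentiable,
\[
p'(z)=\lim_{L\to\infty}\frac1L\,\E_L\int_0^Le^{-U(x)^2/2}dx\in[0,1].
\]

\begin{thm}\label{t:main}
Let $J(x)=\sin(\pi x)/(\pi x)$ and $0<\delta<1/2$. For every sufficiently large $\kappa$ there is a number $z_c(\kappa)$ such that
\[
p'(z_c-)\le\delta,\qquad p'(z_c+)\ge1-\delta .
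\]
Moreover, $z_c(\kappa)\sim\frac12\log\kappa$ as $\kappa\to\infty$.
\end{thm}

The sinc kernel is not integrable. For $\mathcal B=\R$ we let it act on square integrable, spatially stationary random fields as the ideal low-pass filter, that is, as multiplication by $1_{(-\pi,\pi)}$ in the spectral representation.

\begin{cor}\label{c:line}
Let $J$ and $\delta$ be as in Theorem \ref{t:main}. For every sufficiently large $a$ there is a noise level $\eps$ at which \eqref{amari} on $\mathcal B=\R$ has two probabilistically weak solutions $U^\pm$ with
\[
\E\,e^{-U_t^-(x)^2/2}\le\delta,\qquad\E\,e^{-U_t^+(x)^2/2}\ge1-\delta .
\]
Both are stationary in space and time, and reversible in time. As $a\to\infty$, $\eps^2\sim4a/\log a$.
\end{cor}

\begin{thm}\label{t:none}
If $\int|x|J(x)^2dx<\infty$, then $p\in C^1(0,\infty)$ for every $\kappa>0$.
\end{thm}

\begin{rem}\label{r:gain}
The filter fixes constants and the fields $U^\pm$. Let $m>a$. Then $U^\pm+m$ solve \eqref{amari} with the bounded positive gain $f(s-m)+m$, which satisfies Assumption 1 of \cite{KT}. Also, $U^\pm$ solve \eqref{amari} with $\alpha=1+m$ and the strictly increasing gain $f(s)+ms$. So coexistence occurs for these gains too.
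\end{rem}

\subsection{Expansion in pins}
Let $\mathcal H$ be the complex reproducing kernel Hilbert space of $J$. For a finite nonnegative measure $\mu$, let $T_\mu:\mathcal H\to L^2(\mu)$ be the restriction map, and set
\[
A_\mu=T_\mu^*T_\mu,\qquad D(\mu)=\log\det(1+A_\mu),\qquad I(\mu,\nu)=D(\mu)+D(\nu)-D(\mu+\nu).
\]
We identify a function $w\ge0$ with $w\,dx$, and a finite set $X$ with its counting measure. We write $A_G=A_{1_G}$ and $X_G=X\cap G$.

Let $\Pi_L$ be $e^{zL}$ times the law of the Poisson process of intensity $z$ on $[0,L]$. Expanding the exponential and evaluating the Gaussian integrals gives
\[
Z_L=\int e^{-D(\kappa X)/2}\,\Pi_L(dX).
\]
We call the points of $X$ \emph{pins}, and write $Z_L[\cC]$ for the integral over an event $\cC$. We also use $\Pb_L$ for the joint law of $u$ and $X$. Given $X$, the field $u$ is centred Gaussian, with covariance at most $J$.

\begin{lem}\label{l:basic}
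\textup{(i)} $D$ is increasing and subadditive. The function $I$ is nonnegative, and it is increasing and concave in each argument. Moreover, $I(\mu+\mu',\nu)\le I(\mu,\nu)+D(\mu')$.

\textup{(ii)} Let $\rho_1\ge\rho_2\ge\dots$ be the singular values of
\[
(1+T_\mu T_\mu^*)^{-1/2}\,T_\mu T_\nu^*\,(1+T_\nu T_\nu^*)^{-1/2}.
\]
Then the numbers $(1-\rho_i^2)^{-1}$ are the eigenvalues of $\Sigma=1+T_\mu T_\mu^*$ relative to $\Sigma^\nu=1+T_\mu(1+A_\nu)^{-1}T_\mu^*$, and
\[
I(\mu,\nu)=-\sum_i\log(1-\rho_i^2)\le\iint J(x-y)^2\mu(dx)\nu(dy).
\]
\end{lem}

\begin{proof}
For nonnegative trace class operators,
\begin{equation}\label{incr}
\log\det(1+A+B)-\log\det(1+A)=\int_0^1\tr\big[B(1+A+tB)^{-1}\big]dt .
\end{equation}
The right side lies in $[0,\tr B]$, and it is decreasing and convex in $A$. This gives (i).

For (ii), note that $D(\mu+\nu)-D(\nu)=\log\det\Sigma^\nu$. Also $\Sigma-\Sigma^\nu=\Delta(1+T_\nu T_\nu^*)^{-1}\Delta^*$, where $\Delta=T_\mu T_\nu^*$ has kernel $J(x-y)$. This identifies the eigenvalues. Finally, $I\le\tr(\Sigma-\Sigma^\nu)\le\|\Delta\|_{HS}^2$ by \eqref{incr}.
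\end{proof}

We shall use the following elementary fact, proved by distinguishing whether $\rho^2\le1/2$. If $t\ge2$, $s\ge1$ and $(1-\rho^2)^{-1}\le ts$, then
\begin{equation}\label{elem}
-\log(1-\rho^2)\le\log s+2\rho^2\log t .
\end{equation}

Subadditivity of $D$ gives $Z_{L+L'}\ge Z_LZ_{L'}$. Hence $p$ exists and
\begin{equation}\label{super}
Z_L\le e^{pL}.
\end{equation}
The density $e^{-D(\kappa X)/2}$ is decreasing in $X$. By the Harris inequality \cite[Theorem 20.4]{LP}, an increasing function of $X$ therefore has expectation at most its Poisson expectation. For disjoint sets $G,G'$, Jensen's inequality in each argument now yields
\begin{equation}\label{dom}
\E_L\,I(\kappa X_G,\kappa X_{G'})\le I(\kappa z1_G,\kappa z1_{G'}).
\end{equation}

\section{Determinant estimates for the sinc kernel}\label{s:det}

In this section and the next, $J$ is the sinc kernel. Thus $\mathcal H=PW_1$, where $PW_\tau$ consists of the $L^2$ functions with spectrum in $[-\pi\tau,\pi\tau]$. The integer
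\[
b=\lfloor\log\kappa\rfloor
\]
is assumed large. The letters $c,C$ denote positive absolute constants. \emph{Cells} are the intervals $[i,i+1)$, and \emph{blocks} are the intervals $[ib,(i+1)b)$, for $i\in\mathbb Z$. A finite measure is \emph{tame} if each cell has mass at most $\kappa^2$. Since $\sum_{\rm cells}\sup|v|^2\le C\|v\|^2$ on $\mathcal H$, a tame measure has $\|A_\mu\|\le C\kappa^2$.

\begin{lem}\label{l:rank}
Let $\mu,\nu$ be tame.
\begin{enumerate}
\item[(i)] If $\mu$ is carried by a block, then $D(\mu)\le Cb\log(2+\|A_\mu\|)\le Cb^2$.
\item[(ii)] Let $\ell,R\ge1$. If $\mu$ is carried by an interval of length $\ell$ and centre $x_0$, and $\nu$ by $\{|y-x_0|\ge R\ell\}$, then $\sum\rho_i^2\le C+Cb/\log(2R)$.
\item[(iii)] If $\mu$ is carried by $[-2^nb,-b]$ with $n\ge1$, and $\nu$ by $[0,\infty)$, then $\sum\rho_i^2\le Cbn$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We have $|v^{(k)}|\le\pi^k\|v\|$. Taylor expansion to order $Cb$ therefore writes $T_\mu$ as an operator of rank at most $Cb$ plus one of Hilbert--Schmidt norm at most $1$.

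(ii) The kernel $\sin\pi(x-y)$ has rank two. Expanding $1/(y-x)$ in powers of $(x-x_0)/(y-x_0)$ approximates $\Delta$ by an operator of rank $2k$, with squared Hilbert--Schmidt error at most $C\kappa^4(2R)^{-2k}$. Choose the least $k$ that makes this at most $1$, and use $\rho_i\le\min(1,s_i(\Delta))$, where $s_i$ are the singular values.

(iii) Use this approximation on each interval $[-2^jb,-2^{j-1}b]$. The ranks and the squared errors add.
\end{proof}

\subsection{The cost of cutting}
The next lemma bounds the interaction across a cut by the block energies on one side only.

\begin{lem}\label{l:cut}
Let $\mu,\nu$ be tame and carried by $[-\ell b,0)$ and $[0,\infty)$, respectively. Let $B_i=[-ib,-(i-1)b)$. Then
\[
I(\mu,\nu)\le Cb\log(2\ell)+C\sum_{i=1}^\ell\frac{D(\mu|_{B_i})}{i}\le Cb^2\log(2\ell).
\]
\end{lem}

\begin{proof}
The second inequality follows from Lemma \ref{l:rank}(i). For the first, we show that at distance $x$ from the cut, $\nu$ removes only a fraction $O(b/x)$ of the band. By Lemma \ref{l:basic}(i) we may discard the first $2^9$ blocks. So let $\mu$ be carried by $[-2^nb,-2^9b]$, where $n=\lceil\log_2\ell\rceil$.

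\emph{Step 1: a band-limited partition of unity.}
Let $\chi$ be the probability density proportional to $(\sin(10t)/(10t))^{20b}$. Its mass outside $[-s,s]$ is at most $\kappa^{-10}(4s)^{-2}$ for $s\ge1/4$. For $8\le j\le n$ put
\[
\Psi_j(x)=\int_{1+x/(2^jb)}^\infty\chi,\qquad\psi_j=\Psi_j-\Psi_{j+1},\qquad\tilde\psi_j=\psi_{j-1}+\psi_j+\psi_{j+1},
\]
with $\psi_7=\psi_{n+1}=0$. Both $\psi_j$ and $\tilde\psi_j$ have spectrum in $[-\pi\delta_j,\pi\delta_j]$, where $\delta_j=2^{7-j}\le1/2$.

At each point all $\psi_j$ have the same sign. By telescoping, $\sum|\psi_j|\le1$ everywhere and $\sum|\psi_j|\le\kappa^{-10}$ on $[0,\infty)$. For $x$ in the support of $\mu$, choose $j$ with $5/4\le|x|/(2^jb)<5/2$. Then $\psi_j(x)+\psi_{j+1}(x)\ge1-2\kappa^{-10}$, so
\begin{equation}\label{pou}
1-4\kappa^{-10}\le\sum_i\psi_i(x)\tilde\psi_i(x)\le1 .
\end{equation}

\emph{Step 2: comparison of operators.}
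Let $K_\tau$ be the operator on $L^2(\mu)$ with kernel $\sin(\pi\tau(x-y))/(\pi(x-y))$. Thus $\langle K_\tau g,g\rangle^{1/2}$ is the norm of the functional $v\mapsto\int v\bar g\,d\mu$ on $PW_\tau$. Define
\[
\Sigma_\pm=1+\sum_j\psi_jK_{1\pm\delta_j}\psi_j ,\qquad\text{so that }\Sigma_+\ge\Sigma_- .
\]
If $v\in PW_1$, then $\tilde\psi_jv\in PW_{1+\delta_j}$ and $\sum\|\tilde\psi_jv\|^2\le3\|v\|^2$. By \eqref{pou} and tameness,
\[
\Big|\int v\bar g\,d\mu\Big|\le\big(\sqrt3\,\langle(\Sigma_+-1)g,g\rangle^{1/2}+\|g\|\big)\|v\|.
\]
Hence $\Sigma\le C\Sigma_+$.

Conversely, let $v_j\in PW_{1-\delta_j}$. Then $v=\sum\psi_jv_j$ belongs to $PW_1$, and $\|v\|^2+\int|v|^2d\nu\le2\sum\|v_j\|^2$. Now $\langle(\Sigma^\nu-1)g,g\rangle$ is the supremum of $|\int v\bar g\,d\mu|^2$ subject to $\|v\|^2+\int|v|^2d\nu\le1$. Hence $\Sigma^\nu\ge\frac12\Sigma_-$.

By the min--max principle, $(1-\rho_i^2)^{-1}$ is at most $C$ times the $i$th eigenvalue of $\Sigma_+$ relative to $\Sigma_-$. So \eqref{elem} and Lemma \ref{l:rank}(iii) give
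\begin{equation}\label{cmp}
I(\mu,\nu)\le\log\det\Sigma_+-\log\det\Sigma_-+Cbn .
\end{equation}

\emph{Step 3: concavity in the bandwidth.}
Put $d_j(\tau)=\log\det(1+\psi_jK_\tau\psi_j)$. Translating the frequency band is a unitary conjugation. By \eqref{incr}, appending a frequency interval to a band increases the log-determinant by less when the band is longer. Thus $d_j$ is concave and increasing, with $d_j(0)=0$. Replace the summands of $\Sigma_-$ by those of $\Sigma_+$ one at a time. Then \eqref{incr} gives
\[
\log\det\Sigma_+-\log\det\Sigma_-\le\sum_j\big[d_j(1+\delta_j)-d_j(1-\delta_j)\big]\le4\sum_j\delta_jD(\psi_j^2\mu).
\]
The tail bound for $\chi$ shows that $\psi_j^2\mu$ has mass at most $2^j$ to the left of $-2^{j+2}b$. Therefore $D(\psi_j^2\mu)\le2^j+\sum_{i\le2^{j+2}}D(\mu|_{B_i})$. Sum over $j$ and insert the result in \eqref{cmp}.
\end{proof}

\subsection{The gain from gluing}
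For $j\ge1$, the \emph{$j$th shells} of a point $s$ are the intervals $s\pm[4^{j-1}b,4^jb]$.

\begin{lem}\label{l:glue}
There are absolute constants $c_1,\eta_*>0$ with the following property. Let $G_\pm\subset\pm[b,4^mb]$ be unions of blocks. Suppose that, for at least $m/2$ values of $j\le m$, they cover a fraction at least $1-\eta_*$ of each of the two $j$th shells of $0$. If $\mu_\pm$ are finite measures with $e^{b/2}A_{G_\pm}\le1+A_{\mu_\pm}$, then
\[
I(\mu_-,\mu_+)\ge c_1b^2m-Cb^2 .
\]
\end{lem}

\begin{proof}
\emph{Step 1: weights with an explicit determinant.}
Fix a Schwartz probability density $h$ with spectrum in $[-1,1]$, and let $h_b=b^{-1}h(\cdot/b)$. Let $R$ be a large absolute constant, to be chosen, and put $\gamma=\int_{|t|\ge R}h$ and $\eta_*=1/(20R)$. Let $G_\pm'$ consist of the points at distance at least $Rb$ from the complement of $G_\pm$. Define
\[
V_\pm=-\lfloor b/2\rfloor\log\big(1-\tfrac12h_b*1_{G'_\pm}\big),\qquad w_\pm=e^{V_\pm}-1 .
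\]
Then $0\le V_\pm\le b/2$, and $V_\pm\le\gamma b$ off $G_\pm$. The functions $e^{-V_\pm}$ have spectrum in $[-\frac12,\frac12]$, so \eqref{szego} is an equality for $V_-$ and for $V_+$. Since $w_-+w_+\le e^{V_-+V_+}-1$, it follows that
\[
I(w_-,w_+)\ge-2[V_-,V_+],
\]
where $[\cdot,\cdot]$ is the form \eqref{form}.

Let $\zeta$ be smooth and increase from $0$ on $(-\infty,\frac12]$ to $1$ on $[1,\infty)$. The functions $t\mapsto b^{-1}(1-\zeta(\pm t))V_\pm(bt)$ have uniformly bounded Schwartz seminorms. By the second expression in \eqref{form}, multiplying $V_\pm$ by $\zeta(\pm\,\cdot/b)$ changes $[V_-,V_+]$ by $O(b^2)$. After this multiplication the supports are disjoint, so
\[
I(w_-,w_+)\ge\frac1{2\pi^2}\int_{-\infty}^{-b}\int_b^\infty\frac{V_-(x)V_+(y)}{(x-y)^2}\,dy\,dx-Cb^2 .
\]
Consider one of the specified shells, with $4^j\ge100R$. At least half of it lies in $G_\pm'$ and at distance at least $Rb$ from its ends. So $V_\pm$ has average at least $cb$ on it, with $c$ independent of $R$. Each such $j$ contributes $cb^2$ to the integral.

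Let $w_\pm'$ be the restriction of $w_\pm$ to $\pm[b,4^mb]$. A discarded block on which $\sup V_\pm=s$ has $D\le Cbs$. This follows from the trace bound if $s\le1$, and from Lemma \ref{l:rank}(i) otherwise. These suprema sum to $O(b)$. By Lemma \ref{l:basic}(i),
\begin{equation}\label{smoothgain}
I(w_-',w_+')\ge cb^2m-C_Rb^2 .
\end{equation}

\emph{Step 2: comparison.}
Put $P_\pm=(1+A_{\mu_\pm})^{-1}$. The numbers $1-\rho_i^2$ of the pair $(\mu_-,\mu_+)$ are the successive min--max values of
\[
1-(1-P_+)^{1/2}(1-P_-)(1-P_+)^{1/2}=P_++(1-P_+)^{1/2}P_-(1-P_+)^{1/2}.
\]
Since $\|v-(1-P_+)^{1/2}v\|\le\|P_+^{1/2}v\|$, this operator lies between $\frac13(P_-+P_+)$ and $3(P_-+P_+)$. The same holds for the pair $(w_-',w_+')$, whose singular values we call $\rho_i'$.

We have $w_\pm'\le e^{b/2}1_{G_\pm}+e^{\gamma b}$, so the hypothesis gives $1+A_{w'_\pm}\le3e^{\gamma b}(1+A_{\mu_\pm})$. Consequently $1-\rho_i^2\le27e^{\gamma b}(1-\rho_i'^2)$. By \eqref{elem} and Lemma \ref{l:rank}(iii),
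\[
I(w'_-,w'_+)\le I(\mu_-,\mu_+)+C(\gamma b+1)bm .
\]
Choose $R$ so that $\gamma$ is small, and compare with \eqref{smoothgain}.
\end{proof}

\section{Phase transition and invariant measures}\label{s:pt}

Let $z\in[b/4,b]$, and let $L$ be a multiple of $b$. The notation $o(\cdot)$ refers to $b\to\infty$, uniformly in $z$, with the parameters introduced below held fixed. They are chosen in the order $\eta$, $\eta'$, $M$, $m_0$, $n_0$, $m_1$.

\subsection{Coarse graining}
A cell is \emph{full} if it contains at least $b^3$ pins. Let $X^\circ$ be obtained from $X$ by keeping only the leftmost $b^3$ pins in each full cell. Put $k_b=\lceil b/\log b\rceil$. A cell is \emph{wet} if $X^\circ$ meets at least $2k_b$ of its $b$ equal subintervals. Let $\cW$ be the union of the wet cells.

Divide each block into $M$ equal \emph{sub-blocks}. A sub-block is \emph{soaked} if a fraction at least $\eta'$ of it lies in $\cW$. Let $\cS\subset[0,L]$ be the union of the soaked sub-blocks and their neighbours.

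\begin{lem}\label{l:wet}
Given $\eta'\in(0,\frac12)$, there are $M$ and $b'=b-o(b)$ such that, for every $X\subset[0,L]$,
\begin{gather}
e^{b/2}A_{\cS}\le1+A_{\kappa X},\label{formineq}\\
\cE:=D(\kappa X)-b'|\cW|+L\ge\tfrac b2|\cS\setminus\cW|.\label{excess}
\end{gather}
\end{lem}

\begin{proof}
Let $x_1,\dots,x_k$ lie in an interval $G$ of length $r$, with gaps at least $\gamma r/k$. Lagrange interpolation gives
\begin{equation}\label{lagr}
\int_G|v|^2\le r(C/\gamma)^{2k}\sum_i|v(x_i)|^2+(Cr/k)^{2k}\,\pi^{-2k}\int_G|v^{(k)}|^2 .
\end{equation}
Indeed, the Lagrange polynomials are bounded by $(2k/\gamma)^{k-1}/(k-1)!$. For real $v$, the remainder is bounded by $\frac{r^{k-1}}{(k-1)!}\int_G|v^{(k)}|$, by Rolle's theorem. On $\mathcal H$ the form $\pi^{-2k}\int_G|v^{(k)}|^2$ has trace at most $|G|$. For disjoint intervals these forms sum to at most $\|v\|^2$.

In a wet cell, use $k=k_b$ pins and $\gamma=1/\log b$. Summing over the wet cells gives
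\[
A_{\cW}\le e^{-b+o(b)}(A_{\kappa X}+R_1),\qquad 0\le R_1\le1,\quad\tr R_1\le L.
\]
For a soaked sub-block, let $G$ be its union with its two neighbours, and take $\gamma=\eta'/3$. Let the $x_i$ be the $(i-t)/k$ quantiles of its wet part, and average \eqref{lagr} over $t\in(0,1)$. Choose $k$ as a small multiple of $b$, so that $(C/\gamma)^{2k}\le e^{b/4}$. Then choose $M$ so that $(Cr/k)^{2k}\le e^{-b}$. This gives $A_{\cS}\le e^{b/4+o(b)}A_{\cW}+3e^{-b}R_2$, where $R_2$ obeys the same bounds as $R_1$. For a suitable $b'=b-o(b)$ we obtain
\[
e^{b'}A_{\cW}+e^{b/2}A_{\cS}\le A_{\kappa X}+\tfrac12(R_1+R_2).
\]
This implies \eqref{formineq}. Together with \eqref{incr} and \eqref{jensen}, it implies \eqref{excess}.
\end{proof}

Let $Y$ be the sum over all cells of $|N-z1_{\rm wet}|$, where $N$ is the number of pins in the cell.

\begin{lem}\label{l:crude}
We have $p=(z-b/2)_++o(b)$. For $0\le t\le1$, uniformly in $L$,
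\begin{equation}\label{tilt}
Z_L\,\E_L\,e^{tY+\cE/2}\le\exp\big((p+t^2z+o(b))L\big).
\end{equation}
Moreover, $\limsup_{L\to\infty}L^{-1}\E_L\big[Y/z+|\cS\setminus\cW|\big]=o(1)$.
\end{lem}

\begin{proof}
In a single cell, $\int e^{t|N-z|}d\Pi_1\le2e^{z+t^2z}$. The integral of $e^N$ over configurations that are not wet is at most
\[
\binom b{2k_b}e^{2ezk_b/b}+\sum_{k\ge b^3}\frac{(ez)^k}{k!}=e^{o(b)}.
\]
So the left side of \eqref{tilt} is at most $e^{L/2}(2e^{z+t^2z-b'/2}+e^{o(b)})^L$. As $\cE\ge0$, this shows $p\le(z-b/2)_++o(b)$.

Conversely $p\ge0$, and two applications of Jensen's inequality give $\log Z_L\ge zL-\frac12D(\kappa z1_{[0,L]})$. Applying \eqref{szego} to a smooth majorant yields $p\ge z-\frac12\log(1+\kappa z)$. This proves the first two claims. For the last, apply Jensen's inequality to \eqref{tilt}, use \eqref{excess}, and let $t\to0$ slowly as $b\to\infty$.
\end{proof}

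\begin{defn}
A block $B$ has label $+1$ if all its sub-blocks are soaked. It has label $-1$ if none is soaked, none of its cells is full, and $D(\kappa X_B)\le\eta b^2$. Otherwise it has label $0$. A \emph{defect} is a block with label $0$, or a pair of adjacent blocks with labels $+1$ and $-1$.
\end{defn}

The label of $B$ depends only on $X^\circ_B$.

\begin{lem}\label{l:seed}
Given $\eta\in(0,\frac12)$, there are $\eta'\le\eta$ and $c_2=c_2(\eta)>0$ such that, for all fixed $\ell$ and $k$,
\[
Z_{\ell b}[\text{at least $k$ defects}]\le\exp\big(p\ell b-c_2kb^2+o(b^2)\big).
\]
\end{lem}

\begin{proof}
Configurations with a full cell contribute at most $\ell b\,e^{z\ell b}z^{b^3}/(b^3)!\le e^{-b^3}$. For the others, $\kappa X$ is tame. By \eqref{tilt}, it suffices to show that they satisfy $\cE\ge2c_2kb^2$.

Let $R$ be a large integer. In each defect choose the block $B$ whose label is not $+1$. Let $\hat B$ be the union of the blocks of $[0,\ell b]$ within $R$ steps of $B$. Select at least $k/(CR)$ defects for which the sets $\hat B$ are disjoint.

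If $\hat B$ contains a soaked sub-block, then it contains an unsoaked sub-block next to a soaked one. So if there are $k_1$ selected defects of this kind, \eqref{excess} gives $\cE\ge k_1b^2/(4M)$.

For each of the other $k_2$ selected defects, $B$ has label $0$, and hence $D(\kappa X_B)>\eta b^2$. Also $|\cW\cap\hat B|\le\eta'(2R+1)b$. Delete all pins in these sets $\hat B$ and apply \eqref{excess} to what is left. Then restore the sets $X_B$ one at a time. Since $(1-\rho_i^2)^{-1}\le\|\Sigma\|\le C\kappa^2$, inequality \eqref{elem} and Lemma \ref{l:rank}(ii) bound each resulting term $I$ by $Cb+Cb^2/\log R$. Therefore
\[
\cE\ge k_2b^2\big(\eta-C/b-C/\log R-\eta'(2R+1)\big).
\]
Choose $R$, and then $\eta'$, so that the right side is at least $k_2\eta b^2/2$.
\end{proof}

\subsection{Interfaces on all scales}
From now on, intervals are unions of consecutive blocks, and $\#\Lambda$ is the number of blocks in $\Lambda$. An interval has \emph{level} $j\ge1$ if it has $3\cdot4^{j-1}$ blocks, as a $j$th shell does. It is \emph{pure} of sign $\pm$ if the fraction of its blocks with label different from $\pm1$ is at most $\eta(1-\frac1{2j})$. Otherwise it is \emph{mixed}. A mixed interval contains a defect.

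\begin{defn}
An \emph{atom} of order $m\ge m_0$ is an interval of one of two types.
\begin{itemize}
\item A \emph{sharp} atom has $2\cdot4^m$ blocks, with a dry side and a wet side of its centre. For all but at most $\eta m$ values of $j\le m$, the $j$th shell of the centre is pure negative on the dry side and pure positive on the wet side.
\item A \emph{crowded} atom has level $m\le m_1$ and contains at least $m^{3/2}$ defects.
\end{itemize}
A \emph{chain} in $\Lambda$ is a nonempty sequence of disjoint atoms $Q_1<\dots<Q_k$ in $\Lambda$. Let $q_i=\#Q_i$. Let $g_i$ be the number of blocks in the convex hull of $Q_i\cup Q_{i+1}$, with $g_0=g_k=\#\Lambda$. Put $r_i=g_{i-1}g_i/q_i^2\ge1$. The \emph{score} of the chain is
\[
\sum_i(\log q_i-\lambda\log r_i),
\]
where $\lambda$ is the constant of the next proposition.
\end{defn}

We show first that chains with high score are unlikely, and then that every long mixed interval contains one.

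\begin{prop}\label{p:chain}
There are absolute constants $c_3>0$ and $\lambda\ge1$ with the following property. Let $\eta$ be small enough, let $m_0$ be large depending on $\eta$, and fix any $m_1$. Then, for large $b$ and all $L,t$,
\[
Z_L\big[\text{some chain in $[0,L]$ has score at least $t$}\big]\le e^{pL-c_3b^2t}.
\]
\end{prop}

\begin{proof}
Fix intervals $Q_1<\dots<Q_k$ together with their types and sides, and let $m(Q_i)$ be their orders. Let $\cC$ be the event that they are atoms as prescribed. It depends only on $X^\circ$.

\emph{Step 1: cutting.}
Cut $[0,L]$ at the centres of the sharp atoms and at both ends of the crowded ones. For the resulting pieces $P$, put $\cI=\sum_PD(\kappa X_P)-D(\kappa X)$. Jensen's inequality gives
\begin{equation}\label{cutjensen}
Z_L[\cC]\le\exp\big(\tfrac12\E_L[\cI\mid\cC]\big)\int_{\cC}\prod_Pe^{-D(\kappa X_P)/2}\,d\Pi_L .
\end{equation}
If the cuts are made one after another, $\cI$ is the sum of the terms $I$ between the two parts that each cut creates.

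Given $X^\circ$, the remaining pins have a decreasing density with respect to a Poisson process on a subset of the full cells. As in \eqref{dom}, the conditional expectation of $\cI$ is therefore at most its value with $\kappa X$ replaced by $\kappa X^\circ+\kappa z1_{\text{full cells}}$. This measure is tame. Its block energies are at most $Cb^2$, and at most $\eta b^2$ on blocks labelled $-1$.

By Lemma \ref{l:cut}, a cut through a sharp atom of order $m$ thus costs at most
\[
Cb^2\big(1+\eta m+\log(\ell/4^m)\big),
\]
where $\ell$ is the number of blocks in the part on the dry side. Any cut costs at most $Cb^2\log(2\ell)$ if one of its parts has $\ell$ blocks.

We first cut, from left to right, the crowded atoms and the sharp atoms that are dry on the left. Let $Q_i$ be one of these and $Q_{i'}$ the preceding one, with $i'=0$ if there is none. Extending an interval that contains $Q_h$ so that it contains $Q_{h-1}$, or reaches $0$ if $h=1$, adds at most $g_{h-1}\le r_hq_h$ blocks. So the part to the left of the first cut in $Q_i$ has at most $q_i\prod_{i'<h\le i}(2r_h)$ blocks.

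We then cut the remaining atoms from right to left. For these, the part on the dry side has at most $g_i\le r_iq_i$ blocks. Altogether,
\begin{equation}\label{cost}
\E_L[\cI\mid\cC]\le Cb^2\Big(\sum_{\rm sharp}\eta\,m(Q_i)+\sum_{\rm crowded}m(Q_i)+\sum_i\log(2r_i)\Big).
\end{equation}

\emph{Step 2: gluing.}
We bound the integral in \eqref{cutjensen} piece by piece. A crowded atom is itself a piece, and Lemma \ref{l:seed} applies to it.

Let $P$ be any other piece. At each end where $P$ lies on the wet side of a sharp atom of order $m$, retain only the condition on the positive shells, and put $\Gamma=c_1b^2m-Cb^2$. At any other end put $\Gamma=0$. This defines an event $\cC_P$ and two numbers $\Gamma_1,\Gamma_2$.

Concatenate $2n$ configurations from $\cC_P$, reflecting every second one. Like ends then meet. We take $\eta\le\min(\eta_*,1/4)$. By \eqref{formineq} and Lemma \ref{l:glue}, neighbouring copies have $I\ge\Gamma_1$ or $I\ge\Gamma_2$, according to the junction. Since $I$ is increasing, the value of $D$ for the union is at most the sum of its values for the copies, minus these contributions. By \eqref{super},
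\[
e^{2np|P|}\ge Z_{|P|}[\cC_P]^{2n}\exp\big(\tfrac n2\Gamma_1+\tfrac{n-1}2\Gamma_2\big).
\]
Letting $n\to\infty$ gives $Z_{|P|}[\cC_P]\le\exp(p|P|-\frac14(\Gamma_1+\Gamma_2))$.

\emph{Step 3: summation.}
Combine these bounds with \eqref{cost}. Apart from $e^{pL}\prod r_i^{Cb^2}$, a sharp and a crowded atom of order $m$ contribute, respectively, the exponents
\[
b^2\big(C+C\eta m-\tfrac14c_1m\big)\qquad\text{and}\qquad b^2\big(Cm-c_2m^{3/2}+o(1)\big).
\]
For small $\eta$ and large $m_0$, both are at most $-c_1b^2m/8$. Hence, with absolute constants $c_3$ and $C_3$,
\[
Z_L[\cC]\le e^{pL}\prod_iq_i^{-2c_3b^2}r_i^{C_3b^2}.
\]
Set $\lambda=1+C_3/c_3$. Since $q_ir_i\ge g_{i-1}$, for a chain of score at least $t$ this is at most $e^{pL-c_3b^2t}\prod_ig_{i-1}^{-c_3b^2}$. Given the earlier atoms and $g_{i-1}=g$, there are at most $3g^2$ choices for $Q_i$, its type and its sides. For large $b$ we have $\sum_{g\ge2}3g^{2-c_3b^2}\le\frac12$. So the products sum to at most $1$ over all chains.
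\end{proof}

Chains in disjoint intervals $\Lambda_1<\dots<\Lambda_k$ inside $\Lambda$ can be merged into one chain in $\Lambda$. Let $h_l$ be the number of blocks in the hull of $\Lambda_l\cup\Lambda_{l+1}$, with $h_0=h_k=\#\Lambda$. The merged score is at least the sum of the scores minus
\begin{equation}\label{merge}
\lambda\sum_l\log\frac{h_{l-1}h_l}{(\#\Lambda_l)^2}.
\end{equation}
Suppose that $\Lambda$ has level $n$ and the $\Lambda_l$ are shells on one side of a point. Then the hull of two shells is at most $4/3$ times as long as the larger one. The sum therefore telescopes, and \eqref{merge} is at most $C\lambda n$.

\begin{lem}\label{l:comb}
Given $\eta\le1/100$ and $m_0$, there are $n_0$ and $m_1$ such that, for any labels, every mixed interval $\Lambda$ of level $n\ge n_0$ contains a chain of score at least $n/2$.
\end{lem}

\begin{proof}
Call an interval of level $n$ \emph{good} if it contains such a chain. Let $\Lambda$ be mixed, with $n$ large depending on $\eta$ and $m_0$. Put $j=n-\lceil n/(20\lambda)\rceil$ and $m=j-1$. Partition $\Lambda$ into $4^{n-j}$ windows of level $j$.

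\emph{Case A: there are pure windows of both signs.}
Say a positive window lies to the left of a negative one. On their hull, let $s$ maximize the partial sums of the labels. Then $s$ is at least $(1-2\eta)3\cdot4^{j-1}\ge4^m$ blocks from each end of the hull.

Within the hull, every interval ending at $s$ has nonnegative label sum. So each of the first $m$ left shells has average label at least $-1/3$, and cannot be pure negative. Likewise, none of the first $m$ right shells is pure positive.

If $s$ is the centre of a sharp atom of order $m$, this atom has score at least $m-3\lambda(n-m)\ge n/2$, and $\Lambda$ is good. Otherwise more than $\eta m$ of the levels have a mixed shell.

\emph{Case B: all pure windows have the same sign,} say positive.
As $\Lambda$ is mixed, at least $\frac\eta24^{n-j}\ge n^{3/2}$ windows contain a label other than $+1$. Each of them contains a defect. Moreover, at least two windows are mixed. Otherwise $\Lambda$ would be pure, because $\eta(1-\frac1{2j})+4^{j-n}\le\eta(1-\frac1{2n})$.

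The two cases give a preliminary statement, for some $n_*$ independent of $m_1$:
\begin{equation}\label{prelim}
\text{a mixed interval of level $n\ge n_*$ is good or has at least $\eta n/2$ defects.}
\end{equation}
Now take $n_0\ge3n_*/\eta$ large, put $m_1=\lceil3n_0/\eta\rceil$, and argue by induction on $n\ge n_0$. A crowded $\Lambda$ is good, since it is a chain in itself with score $\log\#\Lambda$.

In Case B, if $j<n_0$, then $n\le m_1$ and $\Lambda$ is crowded. If $j\ge n_0$, two mixed windows are good by induction. Merging their chains gives score at least $j-6\lambda(n-j)\ge n/2$.

In Case A we may assume that there is no sharp atom of order $m$ at $s$. Then one side of $s$ has at least $\eta m/4$ mixed shells of level at least $\eta m/2$. If at least half of them are good, merging gives score at least $\eta^2m^2/32-C\lambda n\ge n/2$.

Otherwise at least $\eta m/8$ of them are not good. By induction their levels are below $n_0$, so $n\le m_1$. By \eqref{prelim} they contain at least $\eta^3m^2/32\ge n^{3/2}$ defects in total. Thus $\Lambda$ is crowded.
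\end{proof}

\subsection{The jump of the order parameter}

\begin{proof}[Proof of Theorem \ref{t:main}]
Fix the parameters as above, with $\eta\le\delta/10$, and let $b$ be large. Suppose that $p$ is differentiable at some $z\in[b/4,b]$ and that $p'(z)\in[\delta,1-\delta]$. Let $\ell=3\cdot4^{n-1}b$ with $n$ large, and split $[0,L]$, $L=N\ell$, into $N$ intervals of level $n$. We let $N\to\infty$ with $n$ fixed.

If at least half of these intervals are mixed, merge the chains given by Lemma \ref{l:comb}. The loss \eqref{merge} is at most $6\lambda N$, so the score is at least $Nn/4-6\lambda N\ge N$. Proposition \ref{p:chain} gives
\begin{equation}\label{fewmixed}
\Pb_L(\text{at least half of the intervals are mixed})\le Z_L^{-1}e^{pL-c_3b^2N}\longrightarrow0 .
\end{equation}

On the other hand, differentiability and Chernoff's bound show that under $\Pb_\ell$ the number of pins lies in $z\ell\,[\delta/2,1-\delta/2]$, except with probability $e^{-\theta\ell}$. Here $\theta>0$ does not depend on $\ell$. By $Z_L\ge Z_\ell^N$, \eqref{dom} and Lemma \ref{l:cut}, the relative entropy of the pin distributions satisfies
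\[
H(\Pb_L\mid\Pb_\ell^{\otimes N})\le CNb^2\log\ell .
\]
The relative entropies of the $N$ marginals sum to at most this amount. So under $\Pb_L$, the expected fraction of intervals with an exceptional number of pins is at most $(Cb^2\log\ell+\log2)/(\theta\ell)$. This is below $1/10$ for large $n$.

By Lemma \ref{l:crude}, the expected fraction of intervals that contribute more than $\delta\ell/4$ to $Y/z+|\cS\setminus\cW|$ is also below $1/10$. Any interval $\Lambda$ that is exceptional in neither sense has
\[
|\cW\cap\Lambda|\ge\delta\ell/4>(\eta+\eta')\ell,\qquad|\cS\cap\Lambda|\le(1-\delta/4)\ell<(1-\eta)\ell .
\]
It is therefore mixed. So the expected fraction of mixed intervals is at least $4/5$, contradicting \eqref{fewmixed}.

Thus $p'$ takes no value in $[\delta,1-\delta]$ on $[b/4,b]$. Fix $\gamma>0$. Lemma \ref{l:crude} and convexity show that $p'=o(1)$ below $(\frac12-\gamma)b$, and that $p'=1-o(1)$ above $(\frac12+\gamma)b$. As $p'$ is monotone, it jumps across $[\delta,1-\delta]$ at a point $z_c\sim b/2$.
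\end{proof}

\begin{proof}[Proof of Corollary \ref{c:line}]
The pressure is $1$-Lipschitz in the function $z\varphi$ for the supremum norm, so it is continuous in $(z,\kappa)$. The number $z_c(\kappa)$ is the unique minimizer of the convex function $p(z)-z/2$, and is therefore continuous in $\kappa$. For large $a$, the equation $\kappa z_c(\kappa)=a$ thus has a solution with $\kappa\log\kappa\sim2a$. Put $\eps^2=2\kappa$.

Choose points of differentiability $z_k$ tending to $z_c$ from one side. Choose $L_k\to\infty$ so that $L_k^{-1}\E_{L_k}\int_0^{L_k}\varphi(u)$ tends to the corresponding one-sided derivative. Run \eqref{scaled} in equilibrium with these parameters, and write $\beta=J*(1_{[0,L_k]}z_k\varphi'(u))$.

Let $h$ be a real Schwartz function. Conditioning on the pins gives $\E\langle u,h\rangle^2\le\|J*h\|^2$. Gaussian integration by parts gives
\[
\E\langle u-\beta,h\rangle^2=\|J*h\|^2-z_k\E\int_0^{L_k}\varphi''(u)(J*h)^2\le(1+z_k\kappa)\|J*h\|^2 .
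\]
So all spatial derivatives of $u$ and $\beta$ have second moments bounded uniformly in $k$, $x$ and $t$. Shift space by an independent uniform point of $[0,L_k]$. By \eqref{scaled} and Sobolev embedding, the laws of the shifted pairs $(u,W^J)$ are tight for locally uniform convergence.

Take a subsequential limit. The pair is stationary in space, $u$ is stationary and reversible in time, and the increments of $W^J$ are independent of the past. The field
\[
\Xi_t=u_t-u_0+\int_0^tu_s\,ds-\sqrt2\,W^J_t
\]
satisfies $\langle\Xi_t,h\rangle=\int_0^t\langle z_c\varphi'(u_s),h\rangle ds$ for Schwartz functions $h\in PW_1$. By the bounds above, the spectral measures of $\Xi_t$ and $u_t$ have bounded densities supported in $[-\pi,\pi]$. Hence $\Xi_t$ is the filtered version of $\int_0^tz_c\varphi'(u_s)ds$, and $\sqrt\kappa\,u$ solves \eqref{amari} on the line. The two sides of $z_c$ give $\E\varphi(u_t(x))=p'(z_c\pm)$.
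\end{proof}

\section{Examples of kernels without a first-order transition}\label{s:ex}

When $\int|x|J^2$ is finite, an interface has bounded cost. Landau's classical argument on the entropy of its position then applies.

\begin{proof}[Proof of Theorem \ref{t:none}]
By Jensen's inequality, \eqref{dom} and Lemma \ref{l:basic}(ii),
\[
0\le\log Z_{L+L'}-\log Z_L-\log Z_{L'}\le C_0:=\tfrac12\kappa^2z^2\int_0^\infty xJ(x)^2dx .
\]
Hence $pL-C_0\le\log Z_L\le pL$.

Suppose that $d_-=zp'(z-)$ is smaller than $d_+=zp'(z+)$. Let $N$ be the number of pins, so that $\E_Le^{tN/L}=Z_L(ze^{t/L})/Z_L(z)$. The laws of $N/L$ are tight. For $\pm t>0$, the Laplace transform of any limit law lies within a factor $e^{C_0}$ of $e^{td_\pm}$. Such a law is supported in $[d_-,d_+]$ and has an atom of mass at least $e^{-C_0}$ at each end. So, for every $\gamma>0$ and large $L$,
\[
Z_L\big[|N/L-d_\pm|<\gamma\big]\ge\tfrac12e^{pL-2C_0}.
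\]
Fix $k$, and split $[0,L]$ at $iL/k$, where $1\le i<k$. Require density near $d_+$ on the left and near $d_-$ on the right. By subadditivity of $D$ and \eqref{super}, this event has probability at least $\frac14e^{-4C_0}$ for large $L$. For small $\gamma$ the $k-1$ events are disjoint, because their total densities differ. This is impossible for large $k$. A differentiable convex function is $C^1$.
\end{proof}

\begin{ex}
Theorem \ref{t:none} applies to the Gaussian and exponential kernels, to $(1+x^2/2)^{-1}$, and to the nonnegative definite Mexican hat, damped oscillatory and wizard hat kernels of \cite[Section 4]{KT}. Among the decaying one-dimensional kernels listed there, the sinc kernel is thus the only one with the transition of Theorem \ref{t:main}.
\end{ex}

\section{Summary \& Discussion}\label{s:disc}

A gradient neural field with a single deterministic attractor can have two phases on the line. In one phase the activity stays close to zero. In the other it spends most of its time outside the range in which the gain acts. The estimates that keep them apart are Lemma \ref{l:cut}, by which cutting at an interface is cheap, and Lemma \ref{l:glue}, by which joining two pinned regions gains a large multiple of the logarithm of their length.

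The proof uses that the primitive of the gain is a Gaussian, and that its amplitude is large. Remark \ref{r:gain} gives a bounded positive gain and an increasing gain, but not a bounded sigmoid. For a bistable sigmoid with small noise, the exponent quoted in the introduction suggests that interfaces are bound when the curvatures of the two wells differ by a factor larger than $e^{2\sqrt2\pi}$. This is only a heuristic. We also do not know which other kernels with $\int|x|J^2=\infty$ produce a transition.

\appendix
\section{Wiener--Hopf determinants}

Let $J$ be the sinc kernel, and let $V\ge0$ be bounded and integrable. Then
\begin{equation}\label{jensen}
D(e^V-1)\ge\int V .
\end{equation}
To see this, take an orthonormal eigenbasis $(v_i)$ of $A_{e^V-1}$. Then $\log\int e^V|v_i|^2\ge\int V|v_i|^2$, and $\sum|v_i|^2=1$.

For real Schwartz functions put
\begin{equation}\label{form}
[V,\tilde V]=\frac1{8\pi^2}\iint\frac{(V(x)-V(y))(\tilde V(x)-\tilde V(y))}{(x-y)^2}\,dx\,dy=\frac1{4\pi}\int\tilde V\,|\partial|V,
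\end{equation}
where $|\partial|$ is the Fourier multiplier $|\xi|$. Let $V^>$ and $V^<$ be the positive and negative frequency parts of a Schwartz function $V\ge0$, and let $\omega=e^{V^<-V^>}$. The continuous Borodin--Okounkov--Geronimo--Case formula (\cite{BC}, see also \cite[Theorem 1]{Bu}) states that
\[
D(e^V-1)=\int V+[V,V]+\log\det(1-HH^*).
\]
Here $H$ is the Hankel operator on $L^2(0,\infty)$ with kernel $\frac1{2\pi}\hat\omega(2\pi+s+t)$, and $\hat\omega(\xi)=\int\omega(x)e^{-i\xi x}dx$ in the sense of distributions. Since $|\omega|=1$, we have $\|H\|\le1$, and hence
\begin{equation}\label{szego}
D(e^V-1)\le\int V+[V,V].
\end{equation}
If $e^{-V}$ has spectrum in $[-2\pi,2\pi]$, then $\omega=e^{2V^<}e^{-V}$ has spectrum in $(-\infty,2\pi]$. In that case $H=0$, and \eqref{szego} is an equality.

\begin{thebibliography}{99}
\bibitem{Am} S. Amari, Dynamics of pattern formation in lateral-inhibition type neural fields, \emph{Biol. Cybern.} 27 (1977).
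\bibitem{AY} P. W. Anderson and G. Yuval, Exact results in the Kondo problem: equivalence to a classical one-dimensional Coulomb gas, \emph{Phys. Rev. Lett.} 23 (1969).
\bibitem{BC} E. Basor and Y. Chen, A note on Wiener--Hopf determinants and the Borodin--Okounkov identity, \emph{Integral Equations Operator Theory} 45 (2003); arXiv:math/0202062.
\bibitem{BW} E. Basor and H. Widom, Toeplitz and Wiener--Hopf determinants with piecewise continuous symbols, \emph{J. Funct. Anal.} 50 (1983).
\bibitem{BDV} D. A. Bignamini, F. C. De Vecchi and C. Villanueva Mariz, Integration by parts and DLR equations for SPDEs on the whole line, arXiv:2611.14199.
\bibitem{BK} M. Biskup and R. Koteck\'y, Phase coexistence of gradient Gibbs states, \emph{Probab. Theory Related Fields} 139 (2007).
\bibitem{BV} E. Bolthausen and Y. Velenik, Critical behavior of the massless free field at the depinning transition, \emph{Comm. Math. Phys.} 223 (2001).
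\bibitem{Bu} A. I. Bufetov, The expectation of a multiplicative functional under the sine-process, arXiv:2412.20902.
\bibitem{CD} F. Caravenna and J.-D. Deuschel, Pinning and wetting transition for (1+1)-dimensional fields with Laplacian interaction, \emph{Ann. Probab.} 36 (2008).
\bibitem{Dy} F. J. Dyson, Existence of a phase-transition in a one-dimensional Ising ferromagnet, \emph{Comm. Math. Phys.} 12 (1969).
\bibitem{vES} A. C. D. van Enter and S. B. Shlosman, First-order transitions for $n$-vector models in two and more dimensions: rigorous proof, \emph{Phys. Rev. Lett.} 89 (2002).
\bibitem{FILS} J. Fr\"ohlich, R. Israel, E. H. Lieb and B. Simon, Phase transitions and reflection positivity. I, \emph{Comm. Math. Phys.} 62 (1978).
\bibitem{FS} J. Fr\"ohlich and T. Spencer, The phase transition in the one-dimensional Ising model with $1/r^2$ interaction energy, \emph{Comm. Math. Phys.} 84 (1982).
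\bibitem{Jo} K. Johansson, On separation of phases in one-dimensional gases, \emph{Comm. Math. Phys.} 169 (1995).
\bibitem{KT} C. Kuehn and J. M. T\"olle, A gradient flow formulation for the stochastic Amari neural field model, \emph{J. Math. Biol.} 79 (2019).
\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.
\bibitem{OT} A.-M. Otsetova and J. M. T\"olle, Ergodicity for stochastic neural field equations, arXiv:2505.14012.
\bibitem{Za} J. Zabczyk, Symmetric solutions of semilinear stochastic equations, in \emph{Lecture Notes in Math.} 1390, Springer, 1989.
\end{thebibliography}
\end{document}
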